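\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Minimax sample sizes for selecting partial treatment history in marginal structural models with same-sign effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seya, Taguri and Ishii proposed closed testing procedures for selecting how far back a marginal structural model (MSM) depends on past treatments. We determine how many subjects this selection requires. We assume $K$ binary treatments, a bounded outcome, a known law of treatments and covariates with treatment probabilities bounded away from $0$ and $1$, and an MSM with interactions of order at most $d$ and nonnegative lagged coefficients. A selector may overshoot the true lag, or omit a total effect of $\Delta$ or more, each with probability at most $\alpha\le 1/10$. (i) For every such treatment process, with or without time-varying confounding, the minimax sample size as $\Delta\to0$ lies between $4z_\alpha^2\kappa/\Delta^2$ and $4z_{\alpha/2}^2\kappa/\Delta^2$. Here $z_\alpha$ is a normal quantile and $\kappa$ is given by quadratic programs. Selection is thus no harder than the hardest single test at half the error probability, whatever $K$ is. (ii) The smallest sample size over all treatment processes has order $d\log^2(1+K/d)\log(1/\alpha)/\Delta^2$, uniformly in all four parameters, and a randomized design attains it. (iii) The closed tests based on saturated regressions need at least order $K\log(1/\alpha)/\Delta^2$ subjects under every treatment process, even for $d=1$. Under first-order Markov treatments, however strongly associated, every selector needs at least order $\sqrt K/\Delta^2$ subjects as $\Delta\to0$.
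\end{abstract}

\section{Introduction}
Patients with a chronic disease may start and stop a treatment many times, while their present condition reflects only the more recent part of that history. Marginal structural models (MSMs) describe the effects of such histories, and inverse probability (IP) weighting estimates them under time-varying confounding \cite{Robins}. Seya, Taguri and Ishii \cite{STI} proposed to learn from the data how many of the $K$ time points belong in the MSM. Their closed testing procedure compares two IP-weighted estimators at each candidate lag and stops at the first agreement. They justify it, in particular, when the lagged effects share a sign, and they show that it overshoots the true lag with asymptotic probability at most its nominal level. They also expect it to select better as the treatments become more strongly associated. Two questions remain.

The first question is how many subjects the best selector needs under a given treatment process. Information criteria \cite{Platt}, specification tests \cite{Sall}, and tests of the carryover order in switchback experiments \cite{Bojinov,Liu} provide procedures, but we know of no matching lower bounds for them. One difficulty is multiplicity. Stopping at the first acceptance protects against overshooting, but a single missed rejection makes the selected history too short. A union bound over the $K-1$ tests costs a factor $\log K$ in sample size. The closest general method is the bisection of Donoho and Liu \cite{DL} and Juditsky and Nemirovski \cite{JN}. It divides the error probability among the bisection steps, which here would cost a factor $\log\log K$.

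The second question is how much association between treatments can help. Association makes a distant effect easier to detect, but it also makes neighboring lags harder to tell apart. Guo and Liang \cite{GL} study switching designs for estimating linear combinations of lag effects. Selection is a different task, since every lag is a candidate, and the MSM may contain interactions.

We answer both questions for a bounded outcome, a known treatment process, and nonnegative lagged effects with interactions of order at most $d$. For the first, we give an index $\kappa$ that determines the minimax sample size for small effects within a factor $(z_{\alpha/2}/z_\alpha)^2$. This factor is below $1.42$ at $\alpha=0.05$, for every $K$. The upper bound uses a weighted vote among IP-weighted tests, which only doubles the error probability. For the second, we show that the smallest possible $\kappa$ has order
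\begin{equation}\label{eq:Lambda}
\Lambda(K,d)\coloneqq d\log^2(1+K/d).
\end{equation}
This runs from $\log^2K$ for the main effect MSM to $K$ for the saturated MSM. In comparison, the closed tests of \cite{STI} based on saturated regressions never do better than order $K$, and first-order Markov treatments never allow better than order $\sqrt K$.

Several of our tools are classical. Testing along the shortest segment between two convex hypotheses is standard \cite{GJN}. The vote is analyzed with Riesz's rising sun lemma \cite{Riesz} and the minimax theorem. For $d=1$, the order $\log^2K$ reflects the known logarithmic factorization norm of the triangular matrix \cite{KP,Mathias}, which is bounded below through the Hilbert transform and above through dyadic intervals. The same norm governs threshold functions in learning theory and differential privacy \cite{Forster,Dwork,Edmonds}. For the related problem of non-adaptive private median estimation on $K$ points, \cite{Aamand} give a lower bound of order $\log^2K$ and an upper bound of order $\log^3K$. To our knowledge, the removal of the multiplicity factor, the resulting characterization for every treatment process, and the dependence on $d$ in \eqref{eq:Lambda} are new.

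Section~\ref{sec:setup} defines the selection problem, and Section~\ref{sec:review} recalls the procedure of \cite{STI}. Section~\ref{sec:main} contains our selector and the bounds. Section~\ref{sec:app} evaluates the index for the data analyzed in \cite{STI}, and Section~\ref{sec:end} discusses limitations. All proofs are in the appendices.

\section{The data structure and estimand}\label{sec:setup}
We observe $n$ independent copies of $(L(0),A(0),\dots,L(K-1),A(K-1),Y)$, with covariates $L(k)$, treatments $A(k)\in\{0,1\}$, an outcome $Y\in[-1,1]$, and $K\ge2$. Overbars denote histories, and $Y^{\bar a}$ is the potential outcome under $\bar a$. Write $X_j\coloneqq A(K-j)$ for the treatment at lag $j$, and $X\coloneqq(X_1,\dots,X_K)$. For $S\subseteq\{1,\dots,K\}$, put $X_S\coloneqq\prod_{j\in S}X_j$, with $X_\emptyset=1$ and $\max\emptyset=0$.

A \emph{treatment process} is a law $P$ of $(\bar L,\bar A)$ whose treatment probabilities $f[a\mid\bar L(k),\bar A(k-1)]$ are bounded away from zero for both values of $a$. The bound may depend on $P$ and does not enter our results. We treat $P$ as known, which only strengthens the lower bounds.

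For $1\le d\le K$, let $\M_d(P)$ be the set of causal models with treatment process $P$ that satisfy the identifiability assumptions (A1)--(A3) of Appendix~\ref{app:A} and the MSM
\begin{equation}\label{eq:msm}
\E[Y^{\bar a}]=\gamma(x)\coloneqq\sum_{|S|\le d}\psi_S\,x_S,\qquad \psi_S\ge0\ \text{ whenever }\max S\ge2,
\end{equation}
where $x_j=a(K-j)$. The cases $d=1$ and $d=K$ are the main effect and saturated MSMs of \cite{STI}. The sign restriction is their assumption (A5)$'$ or (A5), with the common sign taken to be nonnegative. Effects may vary freely between subjects.

Define the effect omitted by keeping $m$ lags, and the true lag, as
\[
\tau_m\coloneqq\sum_{S:\,\max S>m}\psi_S,\qquad m^*\coloneqq\min\{m\ge1:\tau_m=0\}.
\]
The sequence $\tau_m$ is nonincreasing and $\tau_K=0$. Let $\theta^{(K)}\coloneqq\E[Y^{1_K}]-\E[Y^{0_K}]$ be the effect of always versus never treating. Then $\tau_m$ is the largest amount, over all fixed earlier histories, by which the effect of the last $m$ treatments falls short of $\theta^{(K)}$. So $m^*$ is the lag that \cite{STI} seek.

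Arbitrarily small effects cannot be detected, so we allow a tolerance. Throughout, $0<\alpha\le1/10$ and $0<\Delta\le1$. A possibly randomized selector $\check m\in\{1,\dots,K\}$ is \emph{reliable} on $\M_d(P)$ if, under every model in $\M_d(P)$,
\begin{equation}\label{eq:rel}
\Pb[\check m>m^*]\le\alpha\qquad\text{and}\qquad\Pb[\tau_{\check m}\ge\Delta]\le\alpha.
\end{equation}
The first requirement is the finite-sample form of Theorem 1(i) of \cite{STI}. The second says that the omitted effect is small. Let $n_d^*(P,\alpha,\Delta)$ be the least $n$ for which a reliable selector exists. We write $z_\alpha$ for the upper $\alpha$ quantile of the standard normal distribution function $\Phi$. Logarithms are natural unless a base is shown.

\section{Review of IP-weighting and the closed testing procedure}\label{sec:review}
The stabilized weights (SW) are
\[
W\coloneqq\prod_{k=0}^{K-1}\frac{f[A(k)\mid\bar A(k-1)]}{f[A(k)\mid\bar L(k),\bar A(k-1)]}.
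\]
Under (A1)--(A3), the IP-weighting identity \cite{Robins} gives
\begin{equation}\label{eq:ipw}
\E[W\mid X]=1,\qquad \E[WY\mid X]=\gamma(X).
\end{equation}
Restricted stabilized weights (RSW) keep only the last $m$ factors and remove the earlier treatments from their numerators. The partial stabilized weights (PSW) of \cite{STI} keep the last $m$ factors unchanged.

For each $m$, \cite{STI} fit a weighted saturated regression of $Y$ on $X_1,\dots,X_m$. The resulting estimator is the difference between the weighted mean outcomes of subjects with $X_1=\dots=X_m=1$ and of subjects with $X_1=\dots=X_m=0$. A Wald test compares the SW or PSW estimator with the RSW estimator. The selected lag is the first $m$ at which the test accepts, or $K$ if the first $K-1$ tests reject. A variant uses main effect regressions instead. The two versions have the same test at $m=1$.

\section{The proposed methodology and its optimality}\label{sec:main}

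\subsection{An optimal IP-weighted contrast for each lag}
Put $\omega(X)\coloneqq\E[W^2\mid X]$. By \eqref{eq:ipw}, $\omega\ge1$, and $\omega=1$ when treatment does not depend on covariates. For $1\le m\le K-1$, consider the polynomials that have unit effect beyond lag $m$:
\[
\V_m\coloneqq\Big\{v(x)=\sum_{|S|\le d}v_Sx_S:\ v_S\ge0\text{ if }\max S>m,\quad\sum_{\max S>m}v_S=1\Big\}.
\]
The coefficients with $\max S\le m$ are unrestricted. Define
\begin{equation}\label{eq:kappa}
\frac1{\kappa_{d,m}}\coloneqq\min_{v\in\V_m}\E\Big[\frac{v(X)^2}{\omega(X)}\Big],\qquad \kappa_d(P)\coloneqq\max_{1\le m\le K-1}\kappa_{d,m}.
\end{equation}
Thus $\kappa_d(P)$ is large when, at some lag, an early effect can be imitated closely by recent treatments. It is nondecreasing in $d$, and the choice $v=x_K-1/2$ shows that $\kappa_d(P)\ge4$. Confounding enters only through $\omega$.

Let $v_m$ be the minimizer in \eqref{eq:kappa} and set $U_m\coloneqq\kappa_{d,m}W v_m(X)/\omega(X)$. The next lemma, proved in Appendix~\ref{app:L1}, shows that $U_m$ isolates the omitted effect.

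\begin{lemma}\label{lem:U}
We have $\E[U_m^2]=\kappa_{d,m}$. Under every model in $\M_d(P)$, the mean $\mu_m\coloneqq\E[U_mY]$ satisfies $\mu_m\ge\tau_m$ for all $m\le K-1$, and $\mu_m=0$ for $m\ge m^*$.
\end{lemma}

The mean $\mu_m$ plays the role of the difference between the SW and RSW limits in \cite{STI}. It needs no counterpart of their assumption (A6) on the association between treatments.

\subsection{A voting procedure for selecting partial treatment history}
Let $\phi_m\in\{0,1\}$ indicate that an estimate of $\mu_m$ exceeds $\Delta/2$. Ideally, $(\phi_1,\dots,\phi_{K-1})$ is a run of ones followed by a run of zeros. Given positive weights $u_j$ and $w_j$, we select the lag that disagrees least with the tests:
\begin{equation}\label{eq:vote}
\check m\in\operatorname*{arg\,min}_{1\le k\le K}R(k),\qquad R(k)\coloneqq\sum_{j<k}u_j(1-\phi_j)+\sum_{j\ge k}w_j\phi_j.
\end{equation}
The weights are drawn at random, independently of the data. The following lemma, proved in Appendix~\ref{app:L2}, allows arbitrary dependence between the tests.

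\begin{lemma}\label{lem:vote}
Let $\pi^+$ and $\pi^-$ be laws of random subsets of $\{1,\dots,K-1\}$, under each of which every index is included with probability at most $a$. For any $a'>2a$, there is a finitely supported law of $(u,w)$ such that the following hold for all $m\le K-1$ and all random test vectors $\phi$.
\begin{itemize}
\item[(i)] If $\{j\ge m:\phi_j=1\}\subseteq E$ for a random set $E$ whose law is within total variation distance $\delta$ of $\pi^+$, then $\Pb[\check m>m]\le a'+\delta$.
\item[(ii)] If $\{j\le m:\phi_j=0\}\subseteq E$ for a random set $E$ whose law is within total variation distance $\delta$ of $\pi^-$, then $\Pb[\check m\le m]\le a'+\delta$.
\end{itemize}
In both statements, $(u,w)$ is independent of $(\phi,E)$.
\end{lemma}

The laws $\pi^\pm$ must not depend on $m$. We can arrange this in large samples, because the estimation errors can be given a limit law that depends only on $P$. This yields our first main result, proved in Appendix~\ref{app:T1}.

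\begin{theorem}\label{thm:every}
For every treatment process $P$ and every $1\le d\le K$, the following statements hold.
\begin{itemize}
\item[(i)] With $P$, $d$ and $\alpha$ fixed,
\[
4z_\alpha^2\,\kappa_d(P)\le\liminf_{\Delta\to0}\Delta^2n_d^*(P,\alpha,\Delta)\le\limsup_{\Delta\to0}\Delta^2n_d^*(P,\alpha,\Delta)\le4z_{\alpha/2}^2\,\kappa_d(P).
\]
\item[(ii)] For all $\alpha$ and $\Delta$, we have $n_d^*(P,\alpha,\Delta)\le C\kappa_d(P)\log(1/\alpha)/\Delta^2$ with a universal constant $C$.
\end{itemize}
\end{theorem}

The lower bound in (i) already applies to testing $\tau_m=0$ against $\tau_m\ge\Delta$ at the hardest single lag $m$. Hence selecting among all $K$ lags with error probability $\alpha$ is asymptotically no harder than that one test with error probability $\alpha/2$. The ratio of the two bounds tends to one as $\alpha\to0$.

\subsection{The best possible treatment process}
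We now minimize over $P$. Put $J\coloneqq\lceil\log_2(K/d)\rceil$. Let $P^\circ$ be the process without covariates that assigns each subject at random to one of the following arms.
\begin{itemize}
\item \emph{Block arm $\ell\in\{0,\dots,J\}$, each with probability $1/\{2(J+1)\}$.} Divide the lags into the blocks $\{(i-1)2^\ell+1,\dots,i2^\ell\}$, $i\ge1$. Independently for each block, withhold treatment throughout the block with probability $1/(d+1)$, and otherwise treat throughout it.
\item \emph{Always-treated arm, with probability $1/4$.}
\item \emph{Initiation arm $b\in\{1,\dots,d\}$, each with probability $1/(4d)$.} Treat at lag $j$ exactly when $j\le b2^J$.
\end{itemize}
The arm is only a randomization device. Block arm $0$ gives every history positive probability, so $P^\circ$ is a treatment process. Our second main result is proved in Appendix~\ref{app:T2}.

\begin{theorem}\label{thm:best}
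Let $1\le d\le K$ and $\Lambda=\Lambda(K,d)$.
\begin{itemize}
\item[(i)] For every treatment process $P$,
\[
\kappa_d(P)\ge\frac{\Lambda}{4\pi^2}\qquad\text{and}\qquad n_d^*(P,\alpha,\Delta)\ge\frac{3\Lambda}{16\pi^2\Delta^2}\log\frac1{4\alpha}.
\]
\item[(ii)] $\kappa_d(P^\circ)\le500\Lambda$.
\end{itemize}
Consequently, there are universal constants $c,C>0$ such that, for all $K$, $d$, $\alpha$ and $\Delta$,
\[
c\,\frac{\Lambda(K,d)\log(1/\alpha)}{\Delta^2}\le\inf_Pn_d^*(P,\alpha,\Delta)\le C\,\frac{\Lambda(K,d)\log(1/\alpha)}{\Delta^2}.
\]
\end{theorem}

The order-$d$ MSM has about $K^d/d!$ parameters when $d$ is fixed. Nevertheless, its true lag can be selected from a number of subjects of order $\log^2K$, for fixed $\alpha$ and $\Delta$. The sample size can be sublinear in $K$ exactly when $d=o(K)$.

\subsection{Limits of the closed testing procedure and of strong association}
Call a selector a \emph{constant-history procedure} if it returns the first $m\le K-1$ with $\phi_m=0$, or $K$ if there is none, where the test $\phi_m$ uses $Y_i$ only for subjects with $X_{i1}=\dots=X_{im}$. The tests may use all covariates and treatments. Both closed testing procedures of \cite{STI} have this form when they use saturated regressions and sandwich variances. This holds at any significance level, with known or estimated weights.

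The \emph{symmetric chain} $P_\eta$ is the process without covariates in which $A(0)$ is a fair coin and the treatment switches independently with probability $\eta$ at each step. The correlation between adjacent treatments is $\rho=1-2\eta$. The next theorem is proved in Appendix~\ref{app:T3}.

\begin{theorem}\label{thm:closed}
\begin{itemize}
\item[(i)] For every treatment process $P$, a constant-history procedure that is reliable on $\M_1(P)$ needs
\[
n\ge\frac{3(K-1)}{4\Delta^2}\log\frac1{6\alpha}.
\]
\item[(ii)] For $0<\eta<1/2$, there is a model in $\M_1(P_\eta)$ with $\tau_{K-1}=\Delta$ under which the test of \cite{STI} at $m=1$, with known weights, has noncentrality parameter at most
\[
\frac{n\Delta^2}{3}\rho^{2K-4}(1-\rho^2)\le\frac{n\Delta^2}{3(K-1)}.
\]
\end{itemize}
\end{theorem}

By (i) and Theorem~\ref{thm:best}, these procedures need at least a constant times $K/\Lambda(K,d)$ as many subjects as the best combination of process and selector. Statement (ii) also covers the main effect variant. Under a symmetric chain, no value of $\rho$ removes the factor $K$ from its first test.

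Markov dependence also limits every other selector, as shown in Appendix~\ref{app:T4}.

\begin{theorem}\label{thm:markov}
\begin{itemize}
\item[(i)] If $\bar A$ is marginally a first-order Markov chain under $P$, not necessarily homogeneous, then $\kappa_d(P)\ge2\sqrt{K-1}$ for every $d$.
\item[(ii)] For $0<\eta\le1/2$,
\[
\kappa_1(P_\eta)=\frac{1+4(K-2)\eta^2}{\eta(1-\eta)}.
\]
The minimum over $\eta$ is $2+2\sqrt{4K-7}$, attained at $\eta/(1-\eta)=(4K-7)^{-1/2}$.
\end{itemize}
\end{theorem}

For the main effect MSM, the index is therefore $4(K-1)$ under independent fair treatments, of order $\sqrt K$ under the best Markov chain, and of order $\log^2K$ under the best process. Within the symmetric chains, stronger association helps until $\eta$ is about $1/(2\sqrt K)$ and is harmful beyond that point. The process $P^\circ$ does better because different subjects switch on different time scales.

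\subsection{Remarks}
The upper bound in Theorem~\ref{thm:best} tolerates confounding that keeps the weights moderate. If $P$ has the same law of $\bar A$ as $P^\circ$ and $\omega\le\bar\omega$, then \eqref{eq:kappa} gives $\kappa_d(P)\le500\bar\omega\Lambda(K,d)$.

Suppose that the lagged coefficients share an unknown sign, and replace $\tau_{\check m}$ by $|\tau_{\check m}|$ in \eqref{eq:rel}. All lower bounds persist because the model is larger. Theorem~\ref{thm:every}(ii) also persists, since its proof uses two-sided tests. Hence Theorem~\ref{thm:best} remains true.

\section{An empirical illustration}\label{sec:app}
The hemodialysis data of \cite{STI} have $K=12$. According to their Appendix E.5, only $30$ of the $4640$ subjects changed treatment between the last two months. The polynomial $x_2-x_1$ lies in $\V_1$. Hence any process with this switching frequency has $\kappa_d(P)\ge4640/30>154$, whatever the confounding. By Theorem~\ref{thm:markov}, $\kappa_1$ is $44$ for independent fair treatments and about $14.8$ for the best symmetric chain. For the task \eqref{eq:rel}, the association in these data is well past the point at which it helps.

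\section{Concluding remarks}\label{sec:end}
For bounded outcomes, a known treatment process and same-sign effects, the difficulty of selecting partial treatment history for small effects is governed by the single index $\kappa_d(P)$. The number of candidate lags adds no further factor, and the least possible index has order $d\log^2(1+K/d)$.

These results concern selection. They do not bound the error in estimating $\theta^{(K)}$. In particular, when treatments are strongly associated, the SW estimator can have little bias even if $\tau_{\check m}$ is large, as \cite{STI} observe.

Our upper bounds use the true $P$, and we have not analyzed estimated weights. The law of the voting weights comes from a minimax argument, and we give no efficient algorithm for it. We have not closed the gap between $z_\alpha$ and $z_{\alpha/2}$ or optimized the constants in Theorem~\ref{thm:best}. Finally, for the main effect variant of the closed test, we do not know whether a bound like Theorem~\ref{thm:closed}(i) holds under every treatment process.

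\appendix
\section{Identifiability assumptions}\label{app:A}
For all $\bar a\in\{0,1\}^K$ and $0\le k\le K-1$, we assume:
\begin{itemize}
\item[(A1)] Consistency: $Y=Y^{\bar a}$ on the event $\bar A=\bar a$.
\item[(A2)] Sequential exchangeability: $Y^{\bar a}\perp A(k)\mid\bar L(k),\bar A(k-1)$.
\item[(A3)] Positivity: $0<\Pb[A(k)=1\mid\bar L(k),\bar A(k-1)]<1$ almost surely.
\end{itemize}
Our definition of a treatment process implies (A3). It also implies that $W$ is bounded and that $X$ has full support.

\section{Preparation of proofs}
\subsection{Models with a binary outcome}
Let $g$ be a function of $(\bar L,\bar A)$ with $|g|\le1$. Define the causal model $Q_g$ as follows. Generate covariates and treatments in time order from the conditional laws of $P$, using independent errors. Then use one more independent error to generate $Y\in\{-1,1\}$ with conditional mean $g$. This model satisfies (A1)--(A3), and its MSM is $\E[Wg\mid X]$ by \eqref{eq:ipw}. If $g$ depends only on $X$, the MSM is $g$ itself.

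Suppose that $|g_0|\le1/2$. Bounding the conditional Kullback--Leibler divergence by the $\chi^2$ divergence gives, for one observation,
\begin{equation}\label{eq:KL}
\mathrm{KL}(Q_{g_1}\,\|\,Q_{g_0})\le\E\Big[\frac{(g_1-g_0)^2}{1-g_0^2}\Big]\le\frac43\,\E[(g_1-g_0)^2].
\end{equation}
We also use the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy}. For any test between two laws based on $n$ independent observations,
\begin{equation}\label{eq:BH}
\text{sum of the two error probabilities}\ \ge\ \tfrac12\exp(-n\,\mathrm{KL}).
\end{equation}

Call two models in $\M_d(P)$ a \emph{pair at lag $m$} if the first has $\tau_m=0$ and the second has $\tau_m\ge\Delta$. For a reliable selector, the test $I(\check m>m)$ has both error probabilities at most $\alpha$ on such a pair.

\subsection{Hilbert's inequality}
For any finitely supported real sequence $(y_j)$,
\begin{equation}\label{eq:Hilbert}
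\sum_{m\in\mathbb Z}\Big(\sum_j\frac{y_j}{j-m-1/2}\Big)^2=\pi^2\sum_jy_j^2.
\end{equation}
This follows from Parseval's identity, because the numbers $1/(k-1/2)$ are the Fourier coefficients of $t\mapsto\pi\mathrm{i}\,e^{\mathrm{i}t/2}$ on $(0,2\pi)$, which has constant modulus $\pi$.

\subsection{The rising sun lemma and a minimax lemma}
The next two lemmas are standard. We prove them in the forms needed. For positive weights $w_1,\dots,w_N$ and $y\in\mathbb R^N$, define the seminorms
\[
M_m^+(y)\coloneqq\max_{r\ge m}\frac{\sum_{j=m}^rw_j|y_j|}{\sum_{j=m}^rw_j},\qquad
M_m^-(y)\coloneqq\max_{r\le m}\frac{\sum_{j=r}^mw_j|y_j|}{\sum_{j=r}^mw_j}.
\]

\begin{lemma}\label{lem:sun}
(i) For real $b_1,\dots,b_N$, let $\B$ be the set of $m$ such that $\sum_{j=m}^rb_j\ge0$ for some $r\ge m$. Then $\sum_{m\in\B}b_m\ge0$. The same holds with the order reversed.

(ii) For either sign, $\sum_mw_mM_m^\pm(y)^2\le4\sum_mw_my_m^2$.
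\end{lemma}
\begin{proof}
(i) Let $m$ be the first element of $\B$, and let $r\ge m$ be the first index with $\sum_{j=m}^rb_j\ge0$. If $m<m'\le r$, then $\sum_{j=m}^{m'-1}b_j<0$, so $\sum_{j=m'}^rb_j>0$ and $m'\in\B$. Repeating the argument after $r$ partitions $\B$ into intervals with nonnegative sums.

(ii) Write $M_m=M_m^\pm(y)$. Apply (i) to $b_j=w_j(|y_j|-t)$ to obtain
\[
t\sum_mw_mI(M_m\ge t)\le\sum_mw_m|y_m|I(M_m\ge t).
\]
Integration over $t>0$ gives $\frac12\sum_m w_mM_m^2\le\sum_m w_m|y_m|M_m$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:minimax}
Suppose that each strictly positive probability vector $q\in\mathbb R^N$ is assigned a vector $G(q)\in[0,\infty)^N$ with $q^TG(q)\le b$. For every $b'>b$, there is a finitely supported law of $q$ under which $\E[G_i(q)]<b'$ for all $i$.
\end{lemma}
\begin{proof}
Otherwise, the convex hull of the vectors $G(q)$ is disjoint from the open convex set $\{y:y_i<b'\text{ for all }i\}$. A separating functional must have nonnegative coefficients. Hence some probability vector $q_0$ satisfies $q_0^TG(q)\ge b'$ for all $q$. Taking $q=(1-\epsilon)q_0+(\epsilon/N)1_N$ gives $b\ge(1-\epsilon)b'$, which is false for small $\epsilon>0$.
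\end{proof}

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:U}}\label{app:L1}
\begin{proof}
Since $X$ has full support, $\langle v,v'\rangle\coloneqq\E[v(X)v'(X)/\omega(X)]$ is an inner product on multilinear polynomials. The set $\V_m$ is closed and convex and does not contain zero. Therefore $v_m$ exists, and
\[
\langle v_m,v\rangle\ge\langle v_m,v_m\rangle=1/\kappa_{d,m}>0\qquad\text{for all }v\in\V_m.
\]
Let $|S|\le d$. If $\max S\le m$, then $v_m\pm x_S\in\V_m$, so $\langle v_m,x_S\rangle=0$. If $\max S>m$, then $x_S\in\V_m$, so $\kappa_{d,m}\langle v_m,x_S\rangle\ge1$. By \eqref{eq:ipw},
\[
\mu_m=\kappa_{d,m}\langle v_m,\gamma\rangle=\sum_{\max S>m}\psi_S\,\kappa_{d,m}\langle v_m,x_S\rangle.
\]
The coefficients $\psi_S$ in this sum are nonnegative, and they all vanish if $m\ge m^*$. This proves both claims about $\mu_m$. Finally, $\E[U_m^2]=\kappa_{d,m}^2\langle v_m,v_m\rangle=\kappa_{d,m}$.
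\end{proof}

\subsection{Proof of Lemma~\ref{lem:vote}}\label{app:L2}
\begin{proof}
The inequalities $R(\check m)\le R(m)$ and $R(\check m)\le R(m+1)$ give, respectively,
\begin{align}
\check m>m\ &\Longrightarrow\ \sum_{j=m}^{\check m-1}\{(u_j+w_j)\phi_j-u_j\}\ge0,\label{eq:over}\\
\check m\le m\ &\Longrightarrow\ \sum_{j=\check m}^{m}\{(u_j+w_j)(1-\phi_j)-w_j\}\ge0.\label{eq:under}
\end{align}
For $E\subseteq\{1,\dots,K-1\}$, define
\begin{align*}
\B^+(E)&\coloneqq\Big\{m:\ \sum_{j=m}^r\{(u_j+w_j)I(j\in E)-u_j\}\ge0\text{ for some }r\ge m\Big\},\\
\B^-(E)&\coloneqq\Big\{m:\ \sum_{j=r}^m\{(u_j+w_j)I(j\in E)-w_j\}\ge0\text{ for some }r\le m\Big\}.
\end{align*}
Under the inclusion in (i), $\check m>m$ implies $m\in\B^+(E)$. Under the inclusion in (ii), $\check m\le m$ implies $m\in\B^-(E)$. By Lemma~\ref{lem:sun}(i),
\[
\sum_{m\in\B^+(E)}u_m\le\sum_{j\in E}(u_j+w_j),\qquad\sum_{m\in\B^-(E)}w_m\le\sum_{j\in E}(u_j+w_j).
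\]

Now let $q=(u,w)$ be a strictly positive probability vector with $2(K-1)$ entries. Put $G_m^\pm(q)\coloneqq\pi^\pm\{E:m\in\B^\pm(E)\}$. Taking expectations in the last display and adding gives
\[
\sum_m\{u_mG_m^+(q)+w_mG_m^-(q)\}\le2a.
\]
Lemma~\ref{lem:minimax} yields a law of $(u,w)$ with $\E[G_m^\pm(q)]<a'$ for every $m$ and both signs. Replacing $\pi^\pm$ by the actual law of $E$ changes each probability by at most $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:every}}\label{app:T1}
\begin{proof}
Write $\kappa=\kappa_d(P)$ and $U=(U_1,\dots,U_{K-1})^T$. In sums over subjects, $U^{(i)}$ is the value of $U$ for subject $i$. Let $m_\Delta$ be the largest $m$ with $\tau_m\ge\Delta$. The second error in \eqref{eq:rel} is the event $\check m\le m_\Delta$, and it is impossible if no such $m$ exists.

\emph{Lower bound in (i).} Choose $m$ with $\kappa_{d,m}=\kappa$. Write $v_m=v^+-v^-$ by separating positive and negative coefficients. Only monomials with $\max S\le m$ occur in $v^-$. Put
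\[
g_0\coloneqq\Delta v^-(X),\qquad g_1\coloneqq g_0+\Delta Wv_m(X)/\omega(X).
\]
Both functions are uniformly $O(\Delta)$, so $Q_{g_0}$ and $Q_{g_1}$ are defined for small $\Delta$. Their MSMs are $\Delta v^-$ and $\Delta v^+$, so they form a pair at lag $m$. Moreover, $\E[(g_1-g_0)^2]=\Delta^2/\kappa$.

The log likelihood ratio of one observation is
\[
\log\frac{1+Yg_1}{1+Yg_0}=Y(g_1-g_0)-\frac{g_1^2-g_0^2}{2}+O(\Delta^3).
\]
Its mean is $-\Delta^2/(2\kappa)+O(\Delta^3)$ under $Q_{g_0}$ and $\Delta^2/(2\kappa)+O(\Delta^3)$ under $Q_{g_1}$. Its variance is $\Delta^2/\kappa+O(\Delta^3)$ under both.

Fix $0<t<4z_\alpha^2\kappa$ and let $n=\lceil t/\Delta^2\rceil$. By the Lindeberg theorem, the full log likelihood ratio converges to $N(\mp t/(2\kappa),t/\kappa)$ under the two models. The least sum of error probabilities therefore tends to $2\{1-\Phi(\sqrt{t/\kappa}/2)\}>2\alpha$. So for small $\Delta$, no reliable selector uses $n$ or fewer observations.

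\emph{Upper bound in (i).} Fix $t>4z_{\alpha/2}^2\kappa$ and let $n=\lceil t/\Delta^2\rceil$. Independently round each $Y_i$ to $Y_i'\in\{-1,1\}$ with conditional mean $Y_i$. Draw an independent $\xi\sim N(0,1)$, and set
\[
\bar T\coloneqq\frac1n\sum_{i=1}^nU^{(i)}Y_i',\qquad T\coloneqq\Big(1+\frac{\xi}{\sqrt n}\Big)\bar T,\qquad\phi_m\coloneqq I(T_m>\Delta/2).
\]
Let $\Gamma\coloneqq\E[UU^T]$, which depends only on $P$ and $d$. We claim that, along every sequence of models in $\M_d(P)$ with $\Delta\to0$,
\begin{equation}\label{eq:pivot}
\sqrt n\,(T-\mu)\xrightarrow{d}N(0,\Gamma),
\end{equation}
where $\mu=(\mu_m)$ varies with the model. Since $U$ is bounded, every subsequence has a further subsequence on which $\mu$ converges, say to $\mu_\infty$. As $(Y')^2=1$, the Lindeberg theorem gives $\sqrt n(\bar T-\mu)\to N(0,\Gamma-\mu_\infty\mu_\infty^T)$ in distribution. The remaining term $\xi\bar T$ converges to $\xi\mu_\infty$, which is independent of that limit. This proves \eqref{eq:pivot}.

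For $N\sim N(0,\Gamma)$, let $\pi^+$ and $\pi^-$ be the laws of $\{j:N_j>\sqrt t/2\}$ and $\{j:N_j\le-\sqrt t/2\}$. We have $0<\Gamma_{jj}=\kappa_{d,j}\le\kappa$. Hence each index is included with probability at most $a\coloneqq1-\Phi(\sqrt{t/\kappa}/2)<\alpha/2$. Choose $a'\in(2a,\alpha)$ and use \eqref{eq:vote} with the weights of Lemma~\ref{lem:vote}. Put
\[
E^+\coloneqq\{j:T_j-\mu_j>\Delta/2\},\qquad E^-\coloneqq\{j:T_j-\mu_j\le-\Delta/2\}.
\]
By Lemma~\ref{lem:U}, $\{j\ge m^*:\phi_j=1\}\subseteq E^+$ and $\{j\le m_\Delta:\phi_j=0\}\subseteq E^-$. These random sets take finitely many values. So by \eqref{eq:pivot}, their laws converge in total variation to $\pi^\pm$, uniformly over $\M_d(P)$. Lemma~\ref{lem:vote} bounds both errors by $a'+o(1)$, which is below $\alpha$ for small $\Delta$.

\emph{Statement (ii).} Now define
\[
Z\coloneqq\frac1n\sum_{i=1}^nU^{(i)}Y_i-\mu,\qquad Z^\circ\coloneqq\frac1n\sum_{i=1}^n\epsilon_iU^{(i)},\qquad\phi_m\coloneqq I(|\mu_m+Z_m|>\Delta/2),
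\]
where the $\epsilon_i$ are independent random signs. The law of $Z^\circ$ does not involve the outcome, and $\E[(Z_m^\circ)^2]\le\kappa/n$. For any seminorm $M$, symmetrization gives
\begin{equation}\label{eq:sym}
\E[M(Z)^2]\le4\,\E\Big[M\Big(\frac1n\sum_i\epsilon_iY_iU^{(i)}\Big)^2\Big]\le4\,\E[M(Z^\circ)^2].
\end{equation}
For the second inequality, condition on the data. The expectation over the signs is convex in $(Y_1,\dots,Y_n)\in[-1,1]^n$, and it has the same value at all vertices of this cube.

For a strictly positive probability vector $q=(q^+,q^-)$ with $2(K-1)$ entries, set $u=w=q^++q^-$ and $G_m^\pm(q)\coloneqq\E[M_m^\pm(Z^\circ)^2]$. By Lemma~\ref{lem:sun}(ii),
\[
q^TG(q)\le\sum_mw_m\{G_m^+(q)+G_m^-(q)\}\le8\kappa/n.
\]
Lemma~\ref{lem:minimax} gives a law of the weights with $\E[G_m^\pm(q)]<9\kappa/n$ for all $m$ and both signs. By \eqref{eq:sym}, it follows that $\E[M_m^\pm(Z)^2]\le36\kappa/n$ under every model.

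By Lemma~\ref{lem:U}, $\phi_j\le2|Z_j|/\Delta$ for $j\ge m^*$, and $1-\phi_j\le2|Z_j|/\Delta$ for $j\le m_\Delta$. Since $u=w$, \eqref{eq:over} shows that $\check m>m^*$ implies $M^+_{m^*}(Z)\ge\Delta/4$. Likewise, \eqref{eq:under} shows that $\check m\le m_\Delta$ implies $M^-_{m_\Delta}(Z)\ge\Delta/4$. By Markov's inequality, each error has probability at most $576\kappa/(n\Delta^2)$. This is at most $1/4$ for $n=\lceil2304\kappa/\Delta^2\rceil$.

Repeat the procedure independently on $r$ samples of this size, where $r$ is the least odd integer with $r\ge8\log(1/\alpha)$, and return the median. The median makes a given error only if at least half of the runs make it. By Hoeffding's inequality, this has probability at most $e^{-r/8}\le\alpha$. Since $\kappa/\Delta^2\ge4$ and $\alpha\le1/10$, the total sample size is at most $C\kappa\log(1/\alpha)/\Delta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:best}}\label{app:T2}
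\begin{proof}
\emph{Statement (i).} First suppose that $d\le K-1$. Put $h\coloneqq\lfloor(K-1)/d\rfloor$, so that $h\ge1$ and $h+2\ge1+K/d$. Form the blocks of lags
\[
B_b\coloneqq\{(b-1)h+2,\dots,bh+1\},\qquad b=1,\dots,d.
\]
We construct a random polynomial. Choose $b$ uniformly from $\{1,\dots,d\}$ and $r$ uniformly from $\{0,\dots,\lceil h/2\rceil-1\}$. Put $m\coloneqq(b-1)h+1+r$, so that $1\le m\le K-1$. Let $D$ contain one uniformly chosen lag from each of $B_1,\dots,B_{b-1}$. All these choices are independent given $b$. For $j\in B_b$, put $c_j\coloneqq1/(j-m-1/2)$, and let
\[
s\coloneqq\sum_{j\in B_b,\,j>m}c_j,\qquad s'\coloneqq\sum_{j\in B_b,\,j\le m}|c_j|.
\]
These sums have $h-r\ge(h+1)/2$ and $r<h/2$ terms, respectively. Hence $s'\le s$ and
\[
s=\sum_{i=1}^{h-r}\frac1{i-1/2}\ge\log\{2(h-r)+1\}\ge\log(1+K/d).
\]
Define
\[
\gamma_0(x)\coloneqq\frac{x_D}{s}\Big(s-s'+\sum_{j\in B_b,\,j\le m}|c_j|x_j\Big),\qquad
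\gamma_1(x)\coloneqq\frac{x_D}{s}\sum_{j\in B_b,\,j>m}c_jx_j.
\]
Both polynomials have degree at most $d$, nonnegative coefficients, and values in $[0,1]$. The first involves only lags up to $m$. The coefficients of the second sum to one, and all its monomials have $\max S>m$. Therefore
\[
v(x)\coloneqq\gamma_1(x)-\gamma_0(x)=-\frac{x_D}{s}\sum_{j\in B_b}\frac{1-x_j}{j-m-1/2}
\]
belongs to $\V_m$.

Fix any $x\in\{0,1\}^K$, and let $p_b$ be the fraction of lags $j\in B_b$ with $x_j=0$. Given $b$, the mean of $x_D^2$ is $\prod_{i<b}(1-p_i)$. There are at least $h/2$ values of $r$. So by \eqref{eq:Hilbert}, the mean over $r$ of $\{\sum_{j\in B_b}(1-x_j)/(j-m-1/2)\}^2$ is at most $2\pi^2p_b$. Averaging over $b$, we obtain
\[
\E_{b,r,D}[v(x)^2]\le\frac{2\pi^2}{d\log^2(1+K/d)}\sum_{b=1}^dp_b\prod_{i<b}(1-p_i)\le\frac{2\pi^2}{\Lambda},
\]
because the sum telescopes to $1-\prod_b(1-p_b)$. This holds for every $x$. Hence, for every $P$, some fixed choice of $(b,r,D)$ satisfies $\E[v(X)^2]\le2\pi^2/\Lambda$.

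If $d=K$, apply the construction with $d=K-1$ and use $\Lambda(K,K-1)\ge\Lambda(K,K)/2$. In all cases, we have found $m$ and $v=\gamma_1-\gamma_0\in\V_m$ with $\E[v(X)^2]\le4\pi^2/\Lambda$. Since $\omega\ge1$, this gives $\kappa_d(P)\ge\Lambda/(4\pi^2)$.

Next let $g_i\coloneqq\Delta(\gamma_i-1/2)$ for $i=0,1$. Then $|g_i|\le1/2$, and $Q_{g_0},Q_{g_1}$ form a pair at lag $m$. By \eqref{eq:KL} and \eqref{eq:BH}, a reliable selector must satisfy
\[
2\alpha\ge\frac12\exp\Big(-\frac{16\pi^2n\Delta^2}{3\Lambda}\Big),
\]
which is the stated bound on $n$.

\emph{Statement (ii).} Under $P^\circ$ we have $\omega=1$. Fix $m\le K-1$. Put $p\coloneqq1/(d+1)$ and $b\coloneqq\lceil m/2^J\rceil$, so that $1\le b\le d$. The interval $\{m+1,\dots,b2^J\}$ has fewer than $2^J$ elements. The binary expansion of its length partitions it into blocks $I_\ell$, $\ell\in\mathcal L\subseteq\{0,\dots,J-1\}$, where $I_\ell$ is one of the blocks used in block arm $\ell$. Blocks may extend beyond lag $K$; the extra lags are ignored. In block arm $\ell$, let $N_\ell$ indicate that treatment is withheld on $I_\ell$. Define
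\[
H\coloneqq2(J+1)\sum_{\ell\in\mathcal L}I(\text{block arm }\ell)\frac{p-N_\ell}{p(1-p)}+4I(\text{always-treated arm})-4d\,I(\text{initiation arm }b).
\]

Let $|S|\le d$. The $\ell$th term contributes zero to $\E[HX_S]$ if $S\cap I_\ell=\emptyset$, because $N_\ell$ is then independent of $X_S$ within that arm. Otherwise, let $k\le d$ be the number of blocks of arm $\ell$ that meet $S$. Since $\E[(p-N_\ell)(1-N_\ell)]=p(1-p)$, the contribution is $(1-p)^{k-1}\ge e^{-1}$. The last two terms together contribute $I(\max S>b2^J)$. Therefore
\[
\E[HX_S]=0\quad\text{if }\max S\le m,\qquad\E[HX_S]\ge e^{-1}\quad\text{if }\max S>m.
\]
It follows that $\E[Hv(X)]\ge e^{-1}$ for all $v\in\V_m$. The arms are disjoint and $1/\{p(1-p)\}\le4d$, so
\[
\E[H^2]\le8dJ(J+1)+4+4d\le8d(J+1)^2.
\]
The Cauchy--Schwarz inequality now gives $\kappa_{d,m}\le8e^2d(J+1)^2$. Finally, $J+1\le\log_2(4K/d)\le2\log_2(1+K/d)$, and $32e^2/\log^22<500$.

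The last statement of the theorem follows from (i), (ii) and Theorem~\ref{thm:every}(ii), since $\log\{1/(4\alpha)\}\ge\frac13\log(1/\alpha)$ for $\alpha\le1/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed}}\label{app:T3}
\begin{proof}
(i) The events $F_m\coloneqq\{X_1=\dots=X_m\ne X_{m+1}\}$, $1\le m\le K-1$, are disjoint. Choose $m$ with $P(F_m)\le1/(K-1)$. Put $g_0\coloneqq\Delta(X_m-1/2)$ and $g_1\coloneqq\Delta(X_{m+1}-1/2)$.

Under $Q_{g_0}$, we have $m^*=m$ and $\tau_j=\Delta$ for $j<m$. A reliable procedure therefore returns $m$ with probability at least $1-2\alpha$, so $\Pb[\phi_m=1]\le2\alpha$. Under $Q_{g_1}$, the event $\phi_m=0$ implies $\check m\le m$ and hence $\tau_{\check m}=\Delta$. Thus $\Pb[\phi_m=0]\le\alpha$.

The test $\phi_m$ depends on each subject only through $(\bar L,\bar A,Y I(X_1=\dots=X_m))$. The conditional law of this reduced observation given $(\bar L,\bar A)$ differs between the two models only on $F_m$. As in \eqref{eq:KL}, its divergence is at most $\frac43\Delta^2/(K-1)$. By \eqref{eq:BH},
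\[
3\alpha\ge\frac12\exp\Big\{-\frac{4n\Delta^2}{3(K-1)}\Big\},
\]
which proves (i).

(ii) Use $Q_g$ with $g=\Delta(X_K-1/2)$. The SW and PSW both equal one, and the corresponding estimator at $m=1$ converges to $\Delta\rho^{K-1}$. The RSW equal $1/\{2f[X_1\mid X_2]\}$. They make $X_1$ independent of the earlier treatments, so the RSW estimator converges to zero.

The influence function of the difference of the two estimators has the form $c(X)Y+c'(X)$, where
\[
c(X)=(2X_1-1)\Big(2-\frac1{f[X_1\mid X_2]}\Big),\qquad\E[c(X)^2]=\frac1{\eta(1-\eta)}-4=\frac{4\rho^2}{1-\rho^2}.
\]
The conditional variance of $Y$ given $X$ is $1-\Delta^2/4\ge3/4$. So the asymptotic variance is at least $3\rho^2/(1-\rho^2)$. The noncentrality parameter is $n$ times the squared difference of the limits, divided by this variance. This gives the first bound. The second follows from $(K-1)y^{K-2}(1-y)\le\sum_{i=0}^{K-2}y^i(1-y)\le1$ with $y=\rho^2$.
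\end{proof}

\subsection{Proof of Theorem~\ref{thm:markov}}\label{app:T4}
\begin{proof}
(i) It suffices to bound $\kappa\coloneqq\kappa_1(P)$. Let $\rho_m$ be the correlation of $X_m$ and $X_{m+1}$. The residual from the linear regression of $X_{m+1}$ on $(1,X_m)$ lies in $\V_m$. Since $\omega\ge1$, we get $1/\kappa\le(1-\rho_m^2)/4$. Hence $|\rho_m|\le r\coloneqq\sqrt{1-4/\kappa}$ for every $m$.

Conditional expectations given a binary variable are affine. The Markov property therefore shows that the correlation of $X_i$ and $X_j$ is $\prod_{m=i}^{j-1}\rho_m$ for $i<j$. The centered average of $X_2,\dots,X_K$ lies in $\V_1$, so
\[
\frac1\kappa\le\frac{1}{4(K-1)}\cdot\frac{1+r}{1-r}\le\frac{1}{(K-1)(1-r^2)}=\frac{\kappa}{4(K-1)}.
\]
Thus $\kappa\ge2\sqrt{K-1}$.

(ii) Here $\omega=1$, and $X$ has covariance matrix $\Sigma=\frac14(\rho^{|i-j|})_{i,j}$. Its inverse satisfies
\[
y^T\Sigma^{-1}y=4y_1^2+\frac4{1-\rho^2}\sum_{j=2}^K(y_j-\rho y_{j-1})^2.
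\]
Let $y$ be the indicator vector of $\{j>m\}$. After optimizing the intercept, \eqref{eq:kappa} minimizes $v^T\Sigma v$ subject to $y^Tv=1$ and $v_j\ge0$ for $j>m$. Without the sign constraints, the minimum is $1/(y^T\Sigma^{-1}y)$, attained at a positive multiple of $\Sigma^{-1}y$. The matrix $\Sigma^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. So $(\Sigma^{-1}y)_j\ge0$ for $j>m$, and the sign constraints hold. Consequently,
\[
\kappa_{1,m}=y^T\Sigma^{-1}y=\frac{1+4(K-m-1)\eta^2}{\eta(1-\eta)},
\]
which is largest at $m=1$. With $t=\eta/(1-\eta)\in(0,1]$, this largest value is $2+1/t+(4K-7)t$. It is minimized at $t=(4K-7)^{-1/2}$.
\end{proof}

\end{document}
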